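# Log-concave sampling: The price of high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis–Hastings algorithms sample from a smooth, strongly log-concave density on $\mathbb R^d$ to total variation error $\delta$ in $\mathrm{poly}(d,\kappa)\log(1/\delta)$ steps, where $\kappa$ is the condition number. We ask whether any algorithm can avoid this product. Existing lower bounds for exact oracles do not decide the question, because they stay bounded as $\delta\to0$. We prove that every sampler with a fixed query budget needs $\widetilde\Omega(\min\{\sqrt\kappa,d\}\log(1/\delta))$ queries, even with a warm start and derivatives of every order. With function values alone it needs $\widetilde\Omega(d\log(1/\delta))$ queries already at $\kappa=2$, which matches the Metropolized random walk. Both bounds hold for every $\delta$ below a quasi-polynomial threshold, and hide only powers of $\log(d\log(1/\delta))$. Some such loss is necessary: for fixed $d$ and $\kappa>1$, the optimal number of queries is asymptotic to $\frac d2\log(1/\delta)/\log\log(1/\delta)$, with or without derivatives.

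## 1 Introduction

Monte Carlo methods need samples from a density $\pi\propto e^{-f}$ whose normalizing constant is unknown. A Markov chain run for a prescribed number of steps delivers such samples only approximately. The rate at which its error decreases is therefore a basic measure of its quality.

For smooth and strongly convex $f$, Dwivedi, Chen, Wainwright and Yu (2019) gave explicit geometric rates for two chains with an accept-reject step. From a warm start, with $\kappa\le d$ and $\delta\ge e^{-d}$, their bounds are $O(\kappa d\log(1/\delta))$ steps for the Metropolis-adjusted Langevin algorithm (MALA) and $O(\kappa^2d\log(1/\delta))$ steps for the Metropolized random walk (MRW). They asked for lower bounds, and for the true gap between methods that use gradients and methods that do not.

The coefficient of $\log(1/\delta)$ has since been reduced. It is $O(\kappa d)$ for MRW (Andrieu et al., 2024). For MALA with a random step size it is $O(\kappa\sqrt d)$, up to logarithms of $d$ and $\kappa$ (Qin, 2026). If powers of $\log(1/\delta)$ are ignored, $\widetilde O(\sqrt\kappa\,d^{1/4})$ expected queries suffice from a warm start (Chen et al., 2026b). There are also lower bounds for particular chains (Chewi et al., 2021; Lee et al., 2021; Wu et al., 2022).

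Much less is known about accuracy when the algorithm is unrestricted. Chewi et al. (2023) proved that constant accuracy requires $\Omega(\min\{\sqrt\kappa,d\})$ gradient queries. Zhou and Suzuki (2026a) strengthened this bound to
$$\Omega\Big(\min\Big\{d,\ \sqrt\kappa\,\log\Big(1+\frac{d}{\sqrt\kappa\,\delta}\Big)\Big\}\Big).\tag{1}$$
The hard targets in these results are Gaussian. A Gaussian can be learned exactly from $d$ gradients or $O(d^2)$ function values, after which further accuracy is free. The non-Gaussian bounds of Chewi et al. (2023), Zhou and Suzuki (2026b) and Zou and Wang (2026) concern constant accuracy. Bounds that diverge as $\delta\to0$ are known for noisy oracles (Chen et al., 2026a), but we know of none for exact oracles. In particular, these results leave open whether polynomial preprocessing can remove all dependence on $d$ and $\kappa$ from the coefficient of $\log(1/\delta)$.

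**Our contributions.** We prove three results.

1. Up to logarithms, $\log(1/\delta)$ can be moved outside the minimum in (1). This holds for any local oracle and from a warm start, and it rules out such preprocessing.
2. With function values alone, the coefficient of $\log(1/\delta)$ is nearly linear in $d$ at bounded condition number. This remains true far beyond the $O(d^2)$ queries at which Gaussians become trivial.
3. We determine the complexity as $\delta\to0$, including its leading constant. In this limit the condition number and the order of the oracle no longer matter.

The lower bounds share one mechanism. An accurate sampler gives an almost unbiased estimate of the reciprocal of the normalizing constant. A reciprocal is not a low-degree polynomial, so the sampler must sometimes inspect about $\log(1/\delta)$ independent parts of the target. We construct targets on which reaching each new part is expensive, however many have been reached already.

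Several ingredients are borrowed. The passage from queries to polynomials is standard for decision trees (Nisan and Szegedy, 1994) and Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Ge et al. (2020) used independent bumps to hide a normalizing constant. Our random polytope is of the type studied by Nazarov (2003), smoothed locally as in Guzmán and Nemirovski (2015). Perturbations that switch on only where a hidden Gaussian field is large appear in Zhou and Suzuki (2026b) and Zou and Wang (2026). Our upper bound is rejection sampling with a learned envelope (Gilks and Wild, 1992; Achddou et al., 2019).

Section 2 describes the model, Section 3 states the results, and Section 4 proves them. Section 5 discusses what remains open.

**Notation.** We write $\|x\|$ for the Euclidean norm and $\bar x=x/\|x\|$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and the uniform probability measure on the unit sphere is $\sigma$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The letters $c,C$ denote positive universal constants that may change between occurrences. Hessian inequalities for functions with Lipschitz gradient hold almost everywhere. Supports are closed.

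## 2 Background and problem set-up

### 2.1 Samplers and mixing

A *sampler with budget $n$* receives one draw from an initial distribution $\mu_0$, makes at most $n$ adaptive queries to $f$, and outputs a point. It may use randomness and unlimited computation, subject only to measurability. The initial distribution is unknown, but it is *2-warm* for the target $\Pi_f\propto e^{-f}$, meaning that $\mu_0\le2\Pi_f$. The *error* is the total variation distance between $\Pi_f$ and the law of the output.

A mixing time bound for a chain with a bounded number of queries per step is a statement about such a sampler. The fixed budget is essential. Rejection sampling is exact at finite expected cost, so no lower bound on expected cost can diverge as $\delta\to0$.

We consider two oracles. The *value oracle* returns $f(x)$ exactly. The *local oracle* returns the germ of $f$ at $x$: it gives the same answer on two functions exactly when they agree on some neighborhood of $x$. It therefore supplies the value, the gradient, and every higher derivative that exists.

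### 2.2 Problem set-up

Let $\mathcal F(d,\kappa)$ be the class of functions on $\mathbb R^d$ with Lipschitz gradient such that
$$\nabla f(0)=0,\qquad I\preceq\nabla^2f\preceq\kappa I.$$
After rescaling, this is the class of Dwivedi et al. (2019) with a known mode.

Let $Q_{\rm val}(d,\kappa,\delta)$ and $Q_{\rm loc}(d,\kappa,\delta)$ be the least budgets, for the two oracles, that achieve error at most $\delta$ for every $f\in\mathcal F(d,\kappa)$ and every 2-warm start. Clearly $Q_{\rm loc}\le Q_{\rm val}$. Both are nondecreasing in $\kappa$. They are also nondecreasing in $d$, since one can append independent standard Gaussian coordinates.

Throughout, $\delta\le1/16$ and
$$\lambda:=\log\big(d\log(1/\delta)\big)\ge1.$$

| Setting | Lower bound (this work) | Upper bound |
|---|---|---|
| Local oracle | $\min\{\sqrt\kappa,d\}\log(1/\delta)$ | $\kappa\sqrt d\log(1/\delta)$ (Qin, 2026) |
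| Value oracle, $\kappa=2$ | $d\log(1/\delta)$ | $d\log(1/\delta)$ (Andrieu et al., 2024) |
| Either oracle, $\delta\to0$ | $\dfrac{d\log(1/\delta)}{2\log\log(1/\delta)}$ | the same (this work) |

**Table 1.** Query complexity at high accuracy. The first two rows omit constants and powers of $\lambda$ and $\log\kappa$. The last row is exact up to a factor $1+o(1)$ for fixed $d$ and $\kappa>1$.

## 3 Main results

### 3.1 Lower bounds from a warm start

Our first result applies to MALA, to Hamiltonian Monte Carlo, and to every other method based on local information.

**Theorem 1.** *For all $d\ge1$, $\kappa\ge2$ and $\delta$ with $\log(1/\delta)\ge C\lambda^3$,*
$$Q_{\rm loc}(d,\kappa,\delta)\ \ge\ c\,\frac{\min\{\sqrt\kappa,d\}\,\log(1/\delta)}{\lambda^3}.$$

See Section 4.2 for the proof.

The hypothesis holds whenever $\log(1/\delta)\ge C'\log^3(2d)$, and there is no lower limit on $\delta$. The bound exceeds (1) once $\log(1/\delta)\gg\lambda^3\max\{1,d/\sqrt\kappa\}$. For example, at $\kappa=d^2$ and $\delta=e^{-d}$ it gives $d^2/\log^3d$, whereas (1) gives $d$.

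The theorem also limits preprocessing. Suppose that a method learns a preconditioner, a transport map or any other surrogate, and attains every error $\delta$ with a total budget of $d^a+R\log(1/\delta)$. Taking $\log(1/\delta)=d^{a+1}$ shows that $R\ge c_a\min\{\sqrt\kappa,d\}/\log^3d$ for large $d$.

Without derivatives, the dimension enters even for well-conditioned targets.

**Theorem 2.** *For all $d\ge1$, $\kappa\ge2$ and $\delta$ with $\log(1/\delta)\ge C\lambda^{17}$,*
$$Q_{\rm val}(d,\kappa,\delta)\ \ge\ c\,\frac{d\,\log(1/\delta)}{\lambda^{25}}.$$

See Section 4.2 for the proof. We have not optimized the powers of $\lambda$.

Thus, at bounded condition number, no gradient-free method improves on MRW by more than a power of $\lambda$, however small $\delta$ becomes.

### 3.2 The high-accuracy limit

The factors of $\lambda$ cannot be removed entirely from either theorem.

**Theorem 3.** *Fix $d\ge1$ and $\kappa>1$. As $\delta\to0$,*
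$$Q_{\rm val}(d,\kappa,\delta)\ \sim\ Q_{\rm loc}(d,\kappa,\delta)\ \sim\ \frac d2\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$
*The upper bound does not use the warm start.*

See Section 4.3 for the proof.

These results describe the gap between zeroth-order and first-order methods at high accuracy. Take $\kappa=2$. Theorem 2 and the bound of Qin (2026) show that gradients save a factor of at least $d^{1/2-o(1)}$ throughout the range $\log^Cd\le\log(1/\delta)\le\exp(d^{o(1)})$. Theorem 3 shows that the factor saved eventually tends to one.

### 3.3 Weakly log-concave densities

Dwivedi et al. (2019) also treat convex, $L$-smooth potentials whose target has fourth moment at most $d^2\nu^2$ about the mode. In that class the coefficient of $\log(1/\delta)$ is polynomial in $d$ even when $L$ and $\nu$ are constants.

**Corollary 1.** *Let $d\ge2$, $L\nu\ge16$ and $\log(1/\delta)\ge C\lambda^3$. Sampling from this class to error $\delta$, with a known mode, a 2-warm start and the local oracle, requires a budget of at least*
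$$c\,\min\{(Ld\nu)^{1/3},d\}\,\log(1/\delta)/\lambda^3.$$

*Proof.* Rescale so that $L=1$, and put $d'=\min\{d,\lfloor(d\nu/4)^{1/3}\rfloor\}\ge2$. For $f\in\mathcal F(d',d'^2)$, the potential $f(x/d')+\|y\|^2/2$ on $\mathbb R^{d'}\times\mathbb R^{d-d'}$ is convex and 1-smooth. By (A4) in the appendix, the square root of its fourth moment is at most $2d'^3+2d\le d\nu$. Now apply Theorem 1 to $\mathcal F(d',d'^2)$. ∎

## 4 Proofs

We state five lemmas, deduce the theorems from them, and then prove the lemmas. The standard facts (A1)–(A6) are collected in the appendix.

### 4.1 Polynomial bounds and auxiliary results

Let $\Pi_0\propto e^{-f_0}$. Let $\phi_1,\dots,\phi_M:\mathbb R^d\to[0,1]$ have disjoint supports; we call these functions *markers*. For $b\in\{0,1\}^M$ define
$$f_b=f_0-\log\Big(1+\sum_ib_i\phi_i\Big),\qquad \Pi_b\propto e^{-f_b},\qquad z_i=\int\phi_i\,d\Pi_0.\tag{2}$$
Since $\sum_i z_i\le1$, the distribution $\Pi_0$ is 2-warm for every $\Pi_b$. In a run of a sampler, let $D$ be the number of markers whose support contains a query point or the output.

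For an integer $j\ge1$, let $\mathcal B_j$ be the following distribution of $b$. Draw $p$ with $jp\sim\mathrm{Binomial}(j,1/2)$, and then draw independent Bernoulli$(p)$ bits.

**Lemma 1.** *Suppose that a sampler started from $\Pi_0$ has error at most $\delta$ on every $\Pi_b$. Suppose that the $z_i$ sum to at least $\eta>0$ after any $j$ of them are deleted. Then, for $b\sim\mathcal B_j$,*
$$\delta+\mathbb P(D\ge j)\ \ge\ \tfrac12(\eta/11)^j.$$

Placing the markers on a grid gives a first consequence.

**Lemma 2.** *If $\kappa>1$ and $n\ge Q_{\rm loc}(d,\kappa,\delta)$, then*
$$\log(1/\delta)\le\tfrac2d(n+2)\log(n+2)+C_{d,\kappa}(n+2).$$

For the stronger bounds we hide the markers and make them expensive to reach. Let $t$ satisfy
$$t\ge t_*,\qquad t^4\le d\le e^{t^2/12},\tag{3}$$
where $t_*$ is a sufficiently large universal constant. Define a measure and a family of half-spaces by
$$\mu_W=\gamma/\bar\Phi(t),\qquad \mathcal C(x)=\{w:\langle w,\bar x\rangle\ge t-2/t\}.$$
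Markers will be indexed by a Poisson process of intensity $\mu_W$, and a query at $x$ will see only those in $\mathcal C(x)$.

**Definition.** Let $1\le T\le d$. A *background of cost $T$ and smoothness $L_0$* for an oracle is a random pair of functions $(f_0,\chi)$, together with an event $\mathcal G$ of probability at least $1/20$, with the following properties. Here $K\ge1$ is a universal constant.

- **(B1)** On $\mathcal G$, both functions have Lipschitz gradients, $\nabla f_0(0)=0$, and $\frac9{10}I\preceq\nabla^2f_0\preceq L_0I$. The function $\chi$ takes values in $[0,1]$, vanishes for $\|x\|\le\sqrt d/4$, and satisfies $\|\nabla\chi\|\le Kt$ and $\pm\nabla^2\chi\preceq Kt^2\nabla^2f_0$.
- **(B2)** On $\mathcal G$, we have $\int\chi\,d\Pi_0\ge1/2$ and $\Pi_0\le e^{d/16}\Gamma$, for a deterministic rotation-invariant probability measure $\Gamma$.
- **(B3)** Let $d\le N\le e^{t^2/12}$. Consider any procedure, with randomness independent of the background, that adaptively queries both $f_0$ and $\chi$ at points $x_1,\dots,x_N$. Let $U$ be the union of the sets $\mathcal C(x_l)$ over those $x_l$ in $\operatorname{supp}\chi$. Then
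$$\mathbb P\big(\mathcal G\cap\{\mu_W(U)>KN/T\}\big)\le e^{-2N}.$$

In words, $\chi$ selects a region that carries much of the target, and each essentially new point of that region costs about $T$ queries. The next lemma multiplies this cost by $\log(1/\delta)$.

**Lemma 3.** *Assume (3), and suppose that a background of cost $T$ and smoothness $L_0$ exists for an oracle. Suppose that a sampler with that oracle and budget $n$ has error at most $\delta$ on $\mathcal F(d,\frac{11}8L_0)$ from every 2-warm start. If $n+d\le e^{t^2/12}$, then*
$$\log(1/\delta)\le Ct^4(n+d)/T.$$

**Lemma 4.** *Under (3), the local oracle has a background of cost $d/t^2$ and smoothness $1+9d^2/t^2$.*

**Lemma 5.** *There is a universal $c_2\in(0,1)$ with the following property. Assume (3), let $q=\lceil t^6\rceil$, and suppose that $c_2d\ge q^8$. Then the value oracle has a background of cost $c_2d/q^5$ and smoothness $11/10$.*

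### 4.2 Proofs of Theorems 1 and 2

Either hypothesis forces $\log(1/\delta)$, and hence $\lambda$, to exceed a large constant. Lemma 2 with $d=1$ and $\kappa=2$, together with monotonicity, gives
$$Q_{\rm val}\ge Q_{\rm loc}\ge c\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\ge c\,\frac{\log(1/\delta)}\lambda.\tag{4}$$
Set $t^2=24\lambda$, so that $e^{t^2/12}=(d\log(1/\delta))^2$. We may assume that the optimal budget $n$ is at most $d\log(1/\delta)$. Then $n+d\le e^{t^2/12}$.

For Theorem 1, put $d'=\min\{d,\lfloor\sqrt\kappa\rfloor\}$. If $d'<t^4$, the claim follows from (4). Otherwise (3) holds in dimension $d'$, and $\frac{11}8(1+9d'^2/t^2)\le\kappa$. Lemmas 3 and 4 in that dimension give
$$\log(1/\delta)\le C\lambda^3(1+n/d').$$
The hypothesis on $\delta$ absorbs the term $C\lambda^3$, and the claim follows.

For Theorem 2, note that $q\le C\lambda^3$. If $c_2d<q^8$, then $d\le C\lambda^{24}$ and (4) suffices. Otherwise Lemmas 3 and 5 apply, since $\frac{11}8\cdot\frac{11}{10}<2$. They give $\log(1/\delta)\le C\lambda^{17}(1+n/d)$, and we conclude in the same way. ∎

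### 4.3 Proof of Theorem 3

The lower bound follows by inverting Lemma 2. For the upper bound we construct a sampler that uses $n$ function values.

Query the origin and normalize so that $f(0)=0$. Let $R=2\sqrt{\log n}$. Query a regular grid in $[-R,R]^d$ with $\lfloor(n/\log n)^{1/d}\rfloor$ points per side. This takes $o(n)$ queries, and the spacing is $h=n^{-1/d+o(1)}$.

The multilinear interpolant can be written as $\hat f(x)=\mathbb Ef(V)$, where $V$ is a random vertex of the cell containing $x$ and $\mathbb EV=x$. Convexity and smoothness give
$$0\le\hat f-f\le\alpha:=\kappa dh^2/8.$$
Define $w=e^{\alpha-\hat f}$ on the cube and $w(x)=e^{-\|x\|^2/2}$ outside it. Then $w\ge e^{-f}$ everywhere.

Use the remaining queries for independent trials of rejection sampling with envelope $w$, at one query per trial. Since $\int w\ge\int e^{-f}\ge(2\pi/\kappa)^{d/2}$, a trial is rejected with probability at most
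$$(e^\alpha-1)+2d\,\kappa^{d/2}e^{-R^2/2}=n^{-2/d+o(1)}.$$
Output the first accepted point, or the origin if there is none. An accepted point has law $\Pi_f$, so the error is at most $\exp(-(2/d-o(1))\,n\log n)$. Inverting this bound completes the proof. ∎

### 4.4 Proof of Lemma 1

Let $X$ be the output and put $Y=(1+\sum_ib_i\phi_i(X))^{-1}\in[0,1]$. By (2),
$$\int\Big(1+\sum_ib_i\phi_i\Big)^{-1}d\Pi_b=\Big(1+\sum_ib_iz_i\Big)^{-1}=:R(b).$$
Hence $|\mathbb E[Y\mid b]-R(b)|\le\delta$ for every $b$. Write $\mathbb E_p$ for expectation with independent Bernoulli$(p)$ bits, and set
$$F(p)=\mathbb E_pR(b),\qquad P(p)=\mathbb E_p[Y\mathbf 1\{D<j\}].$$
Then
$$|F(p)-P(p)|\le\delta+\mathbb P_p(D\ge j).\tag{5}$$

Fix the starting point and the sampler's randomness, neither of which depends on $b$. The run and the evaluation of $Y$ form a decision tree that reads $D$ bits of $b$. A leaf at depth $D$ has probability $p^a(1-p)^{D-a}$ for some $a$. Thus $P$ is a polynomial of degree less than $j$.

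The derivative $F^{(j)}(p)$ is a sum over ordered tuples of distinct indices $i_1,\dots,i_j$. Each term is the expected mixed difference of $R$ in those coordinates. That difference is an average, over points $y\in[0,1]^M$, of
$$\partial_{i_1}\cdots\partial_{i_j}R(y)=\frac{(-1)^jj!\,z_{i_1}\cdots z_{i_j}}{(1+\sum_iy_iz_i)^{j+1}}.$$
The denominator is at most $2^{j+1}$. Summing over one index at a time shows that the products $z_{i_1}\cdots z_{i_j}$ total at least $\eta^j$. Therefore $(-1)^jF^{(j)}\ge j!\,\eta^j2^{-j-1}$ on $[0,1]$.

The $j$th finite difference with step $1/j$ annihilates $P$. By the mean value theorem for finite differences and $j!\ge(j/e)^j$,
$$\sum_{l=0}^j\binom jl\,|F(l/j)-P(l/j)|\ \ge\ j^{-j}\,j!\,\eta^j2^{-j-1}\ \ge\ \tfrac12\Big(\frac\eta{2e}\Big)^j.$$
Divide by $2^j$, apply (5), and use $4e<11$. ∎

### 4.5 Proof of Lemma 2

Take $f_0=\frac{1+\kappa}4\|x\|^2$, $j=n+2$ and $r=\lceil(2j)^{1/d}\rceil$. Divide $[1,2]^d$ into $M=r^d\ge2j$ equal cubes with lower corners $a_i$. Fix a nonzero smooth function $\omega:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$, and put
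$$\phi_i(x)=\epsilon r^{-2}\omega(r(x-a_i)).$$
For a small $\epsilon$ depending only on $d$ and $\kappa$, every $f_b$ belongs to $\mathcal F(d,\kappa)$.

Each $z_i$ is at least $c_{d,\kappa}r^{-2}/M$. Hence Lemma 1 applies with $\eta=c'_{d,\kappa}j^{-2/d}$. Since $D\le n+1<j$, it gives $\delta\ge\frac12(\eta/11)^j$, which is the claim. ∎

### 4.6 Proof of Lemma 3

For the rest of the paper, fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

By rescaling, we may assume that the sampler handles all potentials with mode $0$ and $\frac45I\preceq\nabla^2f\preceq\frac{11}{10}L_0I$. On inconsistent answers it may behave arbitrarily within its budget. Count the output as a query, and add queries at the origin so that there are exactly $N=n+d$.

**Step 1: The markers.** Let $W=\{w_i\}$ be a Poisson process of intensity $\mu_W$, independent of the background. Let $\mathcal N$ be the event that $\|w_i\|\le2\sqrt d$ for all $i$. It fails with probability at most $e^{-d/2}/\bar\Phi(t)\le e^{-d/4}$.

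On $\mathcal N$, the function
$$g_i(u)=\max\Big\{t,\ \max_{l\ne i}\langle w_l,u\rangle\Big\}$$
is a maximum of $2\sqrt d$-Lipschitz convex functions. Let $\tilde g_i$ be its smoothing from (A5), with $\ell=2\sqrt d$ and $s=1/t$. Define
$$A_i(u)=\psi\big(t\,[\langle w_i,u\rangle-\tilde g_i(u)]\big),\qquad \phi_i(x)=\epsilon\,\chi(x)A_i(\bar x).$$
On the support of $A_i$ we have $\langle w_i,u\rangle\ge g_i(u)+1/(2t)$. The supports are therefore disjoint, and $\langle w_i,u\rangle>t$ on the $i$th one.

By (A5), the gradient of $A_i$ has norm at most $Ct\sqrt d$ and Lipschitz constant at most $Ct^2d$. For $\|x\|\ge\sqrt d/4$, the first two derivatives of $x\mapsto\bar x$ have norms at most $C/\sqrt d$ and $C/d$. In this region $A_i(\bar x)$ thus has gradient at most $Ct$ and Hessian at most $Ct^2$ in norm. With (B1), the product rule gives
$$\|\nabla\phi_i\|\le C\epsilon t,\qquad \pm\nabla^2\phi_i\preceq C\epsilon t^2\,\nabla^2f_0.$$
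Choose $\epsilon=c/t^2$ with $c$ small. On $\mathcal G\cap\mathcal N$, every $f_b$ in (2) then has mode $0$ and satisfies
$$\tfrac9{10}\nabla^2f_0\preceq\nabla^2f_b\preceq\tfrac{11}{10}\nabla^2f_0.$$
So the sampler's guarantee applies to all of them.

**Step 2: Their mass is spread out.** Condition on a background in $\mathcal G$. Define the disjoint sets
$$S_i=\{x:\ \langle w_i,\bar x\rangle\ge t+2/t,\ \ \langle w_l,\bar x\rangle\le t\text{ for all }l\ne i\},$$
and put $y_i=\int_{S_i}\chi\,d\Pi_0$. On $\mathcal N$ we have $A_i(\bar x)=1$ for $x\in S_i$, so $z_i\ge\epsilon y_i$.

A fixed $x\neq0$ lies in $\bigcup_iS_i$ with probability $e^{-1}\bar\Phi(t+2/t)/\bar\Phi(t)$. By (A1), this is at least $4c_0$ for a universal $c_0>0$. Thus $\mathbb E\sum_iy_i\ge2c_0$ by (B2). Since $\sum_iy_i\le1$, the sum is at least $c_0$ with probability at least $c_0$.

Next,
$$\mathbb E\sum_iy_i^2\le\iint\mu_W\{w:\langle w,\bar x\rangle\ge t,\ \langle w,\bar x'\rangle\ge t\}\,d\Pi_0(x)\,d\Pi_0(x').$$
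The integrand is at most $1$. By (A2), it is at most $e^{-t^2/6}$ when $\langle\bar x,\bar x'\rangle\le1/2$. The remaining pairs have probability at most $e^{d/16-d/8}$, by (B2) and (A3). Hence $\mathbb E\sum_iy_i^2\le2e^{-t^2/6}$.

Any $N+1$ of the $y_i$ sum to at most $((N+1)\sum_iy_i^2)^{1/2}$. Since $N\le e^{t^2/12}$, Markov's inequality shows that this exceeds $c_0/2$ with probability at most $Ce^{-t^2/12}$.

Consequently there is an event $\mathcal E\subset\mathcal G\cap\mathcal N$, of probability at least a universal $c_1>0$, on which Lemma 1 applies with
$$\eta=c_0\epsilon/2\asymp t^{-2}$$
for every $j\le N+1$. Draw $b\sim\mathcal B_j$, start the sampler from $\Pi_0$, and average Lemma 1 over $\mathcal E$. This gives
$$\delta\ \ge\ \tfrac12(\eta/11)^j-\mathbb P(\mathcal E\cap\{D\ge j\})/c_1.\tag{6}$$

**Step 3: Few markers are reached.** Define $U$ from the queries as in (B3), and put $m=KN/T\ge1$. By Step 1, on $\mathcal E$ we have
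$$D\le\min\{N,\ |W\cap U|\}.$$

We first bound the measure of $U$. By (B2), the probability of any event contained in $\mathcal G$ is at most $e^{d/16}$ times its probability when the starting point is drawn independently from $\Gamma$. In that experiment, the starting point, $W$ and $b$ are independent of the background. Given them, a query to $f_b$ can be answered by querying $f_0$ and $\chi$ at the same point. Thus (B3) yields
$$\mathbb P(\mathcal E\cap\{\mu_W(U)>m\})\le e^{d/16-2N}\le e^{-N}.\tag{7}$$

We next count the points in $U$. Condition on the background, the starting point, the sampler's randomness, and the bias $p$. The pairs $(w_i,b_i)$ form a marked Poisson process. Whenever a query $x$ lies in $\operatorname{supp}\chi$, reveal this process in $\mathcal C(x)$. Answer each query using the potential built from the points revealed so far.

On $\mathcal N$ these answers are correct. Outside $\operatorname{supp}\chi$, the functions $f_b$ and $f_0$ agree locally. At a point $x\in\operatorname{supp}\chi$, a marker with $w_i\notin\mathcal C(x)$ vanishes nearby. Such a $w_i$ also has no effect on any $\tilde g_l$ near $\bar x$, by the locality statement in (A5) and the inequality $g_l\ge t$.

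Each revealed set is determined by the earlier answers. By (A6), the number of new points is conditionally Poisson, with mean equal to the newly revealed measure. In this simulation, therefore,
$$\mathbb E\big[r^{|W\cap U|}e^{-(r-1)\mu_W(U)}\big]=1\qquad\text{for every }r\ge1.$$
For $j\ge m$, take $r=j/m$ and combine Markov's inequality with (7):
$$\mathbb P(\mathcal E\cap\{D\ge j\})\le(em/j)^j+e^{-N}.\tag{8}$$

**Step 4: The choice of $j$.** Let $j_0=\lceil60m/\eta\rceil$.

If $j_0\log(22/\eta)\le N$, take $j=j_0$. The right side of (8) is then at most $2(\eta/22)^j$. This is at most $\frac{c_1}4(\eta/11)^j$, because $j_0\ge60/\eta$ is large.

Otherwise take $j=N+1\le j_0\log(22/\eta)+1$. Then $D<j$ on $\mathcal E$.

In both cases (6) gives $\delta\ge\frac14(\eta/11)^j$. It follows that
$$\log(1/\delta)\le Cj_0\log^2(22/\eta)\le Ct^2(\log t)^2N/T\le Ct^4N/T.\qquad∎$$

### 4.7 Proof of Lemma 4

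This background is a smoothed maximum of random linear functions. At a typical point of the target, a half-space that would normally contain about $T$ of their coefficient vectors is empty. A query, however, uncovers only a constant amount of Poisson intensity.

**Construction.** Put $T=d/t^2$ and $\tau=t-22/t$. Let $V$ be a Poisson process of intensity $\mu_V=T\gamma/\bar\Phi(\tau)$, and define
$$g(x)=\max\Big\{\frac d4,\ \sqrt d\,\|x\|,\ \max_{v\in V}\frac{\sqrt d}\tau\langle v,x\rangle\Big\}.$$
Except with probability $e^{-d/4}$, all $v\in V$ satisfy $\|v\|\le2\sqrt d$. We include this condition in $\mathcal G$. All pieces of $g$ are then $\ell$-Lipschitz with $\ell=3d/t$. Let $\tilde g$ be the smoothing from (A5) with this $\ell$ and $s=1$. Set
$$f_0=\tfrac12\|x\|^2+\tilde g,\qquad \Delta=\tilde g-\sqrt d\,\|x\|,$$
$$\rho(x)=\psi(4\|x\|/\sqrt d),\qquad \chi=\rho\cdot\big(1-\psi(\Delta/(2T))\big).$$

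**Proof of (B1).** By (A5), $\tilde g$ is constant near the origin and $I\preceq\nabla^2f_0\preceq(1+\ell^2)I$. For $\|x\|\ge\sqrt d/4$,
$$\|\nabla\Delta\|\le2\ell=6tT,\qquad \pm\nabla^2\Delta\preceq\nabla^2\tilde g+4I\preceq4\nabla^2f_0.$$
Also $\|\nabla\rho\|\le C/\sqrt d$ and $\|\nabla^2\rho\|\le C/d$. The bounds on $\chi$ follow from the chain rule.

**Proof of (B2).** Let $\Gamma\propto\exp(-\|x\|^2/2-\sqrt d\,\|x\|)$. Then $\Pi_0\propto e^{-\Delta}\Gamma$ and $\Delta\ge-1/2$. The radial density of $\Gamma$ has logarithmic derivative $(d-1)/r-r-\sqrt d$, which is at least $\sqrt d/20$ for $r\le0.6\sqrt d$. Shifting the radius by $0.1\sqrt d$ gives
$$\Gamma(\|x\|\le\sqrt d/2)\le e^{-d/200}.$$

Let $\Omega$ be the set of unit vectors $u$ with $\langle v,u\rangle\le\tau$ for all $v\in V$. Then $\mathbb E\sigma(\Omega)=e^{-T}$. By (A2), (A3) and (3),
$$\mathbb E\sigma(\Omega)^2\le e^{-2T}\big(\exp(Te^{-\tau^2/6})+e^{T-d/8}\big)\le3e^{-2T}.$$
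The Paley–Zygmund inequality gives $\sigma(\Omega)\ge e^{-T}/2$ with probability at least $1/12$. We include this condition in $\mathcal G$, which then has probability at least $1/20$.

If $\bar x\in\Omega$ and $\|x\|\ge\sqrt d/4$, then $\Delta(x)\le0$. Hence $\int e^{-\Delta}d\Gamma\ge e^{-T}/4$, and so
$$\Pi_0\le7e^T\Gamma,\qquad \Pi_0(\Delta\ge2T)\le4e^{-T},\qquad \Pi_0(\|x\|\le\sqrt d/2)\le7e^{T-d/200}.$$
Outside the last two events, $\chi=1$. Since $t^2\le T=d/t^2$ and $t$ is large, (B2) follows.

**Proof of (B3).** A query at the origin reveals nothing. For a query $x\ne0$, reveal $V$ in the half-space
$$\mathcal H(x)=\{v:\ \sqrt d\,\langle v,x\rangle/\tau\ge g(x)-2\}.$$
Answer using the points revealed so far. By (A5), on $\mathcal G$ this gives the correct germs of $f_0$ and $\chi$.

The half-space can be found by lowering a level from $+\infty$. One reaches $g(x)$ on first meeting a point of $V$, old or new, or one of the two deterministic terms of $g$. One then continues for two more units. This is a stopping rule, so (A6) applies.

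The newly revealed region strictly above level $g(x)$ contains no point of $V$. Given the past, its $\mu_V$-measure is therefore stochastically dominated by an exponential variable of mean one.

The rest of $\mathcal H(x)$ is a slab. Put $\theta=\tau g(x)/(\sqrt d\,\|x\|)\ge\tau$. Since $g\ge d/4$, the slab lies in
$$\{v:\ (1-8/d)\theta\le\langle v,\bar x\rangle\le\theta\}.$$
The function $\theta\mapsto\theta\varphi((1-8/d)\theta)$ decreases for $\theta\ge\tau$. By (A1) and $\tau^2\le d$, the slab has $\mu_V$-measure at most
$$\frac T{\bar\Phi(\tau)}\cdot\frac{8\tau}d\,\varphi\big((1-8/d)\tau\big)\le\frac{CTt^2}d=C.$$

A sum of $N$ independent exponential variables of mean one exceeds $6N$ with probability at most $2^Ne^{-3N}\le e^{-2N}$. Except with that probability, the whole revealed region has $\mu_V$-measure at most $CN$.

Finally, let $x\in\operatorname{supp}\chi$. Then $\|x\|\ge\sqrt d/4$ and $g(x)\le\sqrt d\,\|x\|+5T$. Hence
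$$\theta\le\tau(1+20/t^2)\le t-2/t,$$
so $\mathcal C(x)\subset\mathcal H(x)$. Thus $U$ lies in the revealed region. By (A1) we have $\mu_W\le C\mu_V/T$, and (B3) follows. ∎

### 4.8 Proof of Lemma 5

This background is a Gaussian polynomial of high degree. At a typical point of the target it is about $\sqrt T$ standard deviations above its mean. A function value uncovers only one Gaussian coordinate of it.

**Construction.** Let $J\in(\mathbb R^d)^{\otimes q}$ have independent standard normal entries. For unit vectors $u$, put $G(u)=\langle J,u^{\otimes q}\rangle$. With $T=c_2d/q^5\ge q^3$ and $\rho$ as above, set
$$f_0(x)=\tfrac12\|x\|^2-\sqrt T\,\rho(x)G(\bar x),\qquad \chi(x)=\rho(x)\,\psi\big(8G(\bar x)/\sqrt T\big).$$

**Proof of (B1).** We have
$$\mathbb E(G(u)-G(u'))^2=2-2\langle u,u'\rangle^q\le q\|u-u'\|^2.$$
The Sudakov–Fernique comparison with a linear Gaussian process gives $\mathbb E\sup G\le\sqrt{qd}$. By Gaussian concentration, $\sup|G|\le2\sqrt{qd}$ except with probability $2e^{-qd/2}$. We include this condition in $\mathcal G$.

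On every great circle, $G$ is a trigonometric polynomial of degree at most $q$. Bernstein's inequality bounds its first two derivatives there by $q\sup|G|$ and $q^2\sup|G|$. Hence, for $\|x\|\ge\sqrt d/4$, the function $G(\bar x)$ has gradient at most $Cq^{3/2}$ and Hessian at most $Cq^{5/2}/\sqrt d$ in norm. The same bounds hold for $\rho(x)G(\bar x)$.

For small $c_2$ we obtain $\frac9{10}I\preceq\nabla^2f_0\preceq\frac{11}{10}I$. Since $T\ge q^3$ and $d\ge q^8$, the first two derivatives of $\chi$ are bounded by a constant. This proves (B1). We also have $\sqrt T\sup|G|\le d/20$.

**Proof of (B2).** Take $\Gamma=\gamma$ and let $Z=\int e^{\sqrt TG}d\sigma$. Then $\mathbb EZ=e^{T/2}$. By (A3) and $T\le e^{t^2/12}$,
$$\mathbb EZ^2=e^T\iint e^{T\langle u,u'\rangle^q}d\sigma(u)\,d\sigma(u')\le e^T\big(e^{T2^{-q}}+2e^{T-d/8}\big)\le3e^T.$$
Thus $Z\ge e^{T/2}/2$ with probability at least $1/12$, and we include this condition in $\mathcal G$.

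The density of $\Pi_0$ with respect to $\gamma$ is proportional to $e^{\sqrt T\rho G}$, with normalizing constant at least $e^{T/2}/4$. Using (A3) again,
$$\Pi_0\le4e^{d/20}\gamma,\qquad \Pi_0\big(G(\bar x)\le\sqrt T/4\big)\le4e^{-T/4},\qquad \Pi_0(\|x\|\le\sqrt d/2)\le4e^{-d/5}.$$
Outside the last two events, $\chi=1$. This proves (B2).

**Proof of (B3).** The answer at $x\ne0$ is determined by the linear measurement $\langle J,\bar x^{\otimes q}\rangle$. Let $P$ be the projection onto the span of the measured tensors. Orthonormalize these tensors in the order of the queries. Each new coordinate of $J$ is standard normal given the past, so $\|PJ\|^2$ is stochastically dominated by a chi-squared variable with $N$ degrees of freedom. Thus $\|PJ\|^2\le10N$, except with probability $2^{N/2}e^{-5N/2}\le e^{-2N}$.

Put $r=1/(2t^2)$. Among the directions of the queries in $\operatorname{supp}\chi$, choose a maximal set $u_1,\dots,u_a$ with $\|u_i\pm u_l\|\ge r$ for both signs and all $i\ne l$. Then
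$$|\langle u_i,u_l\rangle|^q\le e^{-qr^2/2}\le e^{-t^2/8}\le1/N.$$
The Gram matrix of the tensors $u_i^{\otimes q}$ therefore has norm at most $2$. Since $G(u_i)\ge\sqrt T/8$,
$$aT/64\le\sum_iG(u_i)^2\le2\|PJ\|^2\le20N.$$

By maximality, the direction $\bar x$ of each query in $\operatorname{supp}\chi$ is within $r$ of some $u\in\{\pm u_1,\dots,\pm u_a\}$. If $w\in\mathcal C(x)$, then either $\langle w,u\rangle\ge t-3/t$ or $\langle w,\bar x-u\rangle\ge1/t$. By (A1),
$$\mu_W(U)\le\frac{2a\,\bar\Phi(t-3/t)+N\,\bar\Phi(2t)}{\bar\Phi(t)}\le Ca+1\le CN/T.\qquad∎$$

## 5 Discussion

The guarantees of Dwivedi et al. (2019) multiply $\log(1/\delta)$ by a polynomial in the problem parameters. We have shown that this product form is unavoidable, up to powers of $\log(d\log(1/\delta))$. In the limit $\delta\to0$, the dependence on accuracy can be improved by exactly a factor of order $\log\log(1/\delta)$.

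Theorem 3 is sharp, and Theorem 2 is sharp up to powers of $\lambda$ at bounded condition number. We do not have a matching upper bound for Theorem 1 in all regimes. At bounded condition number, $d^{o(1)}$ first-order queries suffice for constant accuracy (OpenAI, 2026). Our results do not decide whether a fixed budget of $d^{o(1)}\log(1/\delta)$ suffices for every $\delta$.

For the value oracle, we have not combined the two lower bounds into $d\min\{\sqrt\kappa,d\}\log(1/\delta)$. Finally, we do not know how small $\delta$ must be, as a function of $d$, before derivatives stop helping.

## Appendix A. Some basic properties

**(A1) Gaussian tails.** For $s\ge0$ we have $s\le\varphi(s)/\bar\Phi(s)\le s+1$. By integration, $\bar\Phi(t+a/t)/\bar\Phi(t)$ lies between two positive constants for $t\ge10$ and $|a|\le22$. Also $\bar\Phi(s)\le e^{-(s^2-t^2)/2}\bar\Phi(t)$ for $s\ge t\ge0$.

**(A2) Two half-spaces.** If $u,u'$ are unit vectors with $\langle u,u'\rangle\le1/2$, then $\|u+u'\|\le\sqrt3$. Hence, for $s>0$,
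$$\gamma\{w:\langle w,u\rangle\ge s,\ \langle w,u'\rangle\ge s\}\le\bar\Phi(2s/\sqrt3)\le e^{-s^2/6}\bar\Phi(s).$$

**(A3) Concentration.** For a unit vector $u$, we have $\sigma\{u':\langle u,u'\rangle\ge1/2\}\le e^{-d/8}$. Also $\gamma(\|x\|\ge2\sqrt d)\le e^{-d/2}$ and $\gamma(\|x\|\le\sqrt d/2)\le e^{-d/4}$.

**(A4) Moments.** If $f\in\mathcal F(d,\kappa)$ and $X\sim\Pi_f$, then $\mathbb E\|X\|^4\le d(d+2)$. Indeed, $\langle x,\nabla f(x)\rangle\ge\|x\|^2$, and integration by parts gives
$$\mathbb E\langle X,\nabla f(X)\rangle=d,\qquad \mathbb E\big[\|X\|^2\langle X,\nabla f(X)\rangle\big]=(d+2)\,\mathbb E\|X\|^2.$$

**(A5) Local smoothing.** Let $g$ be a maximum of finitely many convex $\ell$-Lipschitz functions. For $s>0$, its Moreau envelope
$$\tilde g(x)=\min_y\big\{g(y)+\ell^2\|y-x\|^2/(2s)\big\}$$
is convex and satisfies $g-s/2\le\tilde g\le g$. Its gradient has norm at most $\ell$ and is $(\ell^2/s)$-Lipschitz. The minimizer lies within $s/\ell$ of $x$.

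Deleting pieces whose value at $x$ is less than $g(x)-2s$ does not change $\tilde g$ near $x$. To see this, note that these pieces lie strictly below the top piece on a ball about $x$ of radius slightly larger than $s/\ell$. For base points near $x$, that ball contains the minimizers both before and after the deletion.

**(A6) Revealing a Poisson process.** Suppose that a finite Poisson process, possibly with independent marks, is revealed in stages. Each stage uncovers one of the following:

- a set determined by the earlier stages;
- a half-space $\{v:\langle v,x\rangle\ge y\}$, where $x$ is determined by the earlier stages and $y$ is lowered until a stopping time.

Given everything revealed, the process on the remaining region is Poisson with its original intensity. For the first kind of stage, this is independence on disjoint sets. For the second, it is the strong Markov property of the marked process on the line obtained by ordering the remaining points by $\langle v,x\rangle$.
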